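\documentclass[a4paper,12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\der}{\mathrm{d}}
\newcommand{\nep}{\mathrm{e}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Mn}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\Rb}{\mathbf{R}}
\newcommand{\Rl}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{thm}{Theorem}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{xpl}[thm]{Example}
\newtheorem{defi}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\title{Markovian couplings for Hunt processes with coarse Ricci curvature bounded below}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We show that a conservative Hunt process on a Polish space has coarse Ricci curvature at least $k(x,y)$, where $k$ is lower semicontinuous and bounded below, if and only if two copies of it can be coupled into a time-homogeneous strong Markov process for which $d(X_t,Y_t)\exp\int_0^tk(X_s,Y_s)\der s$ is a supermartingale.
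We also show that two conservative Hunt processes which are stochastically comparable for a closed order always have an order-preserving strong Markov coupling.
No formula for the generator and no Feller property are needed.
\end{abstract}

\section*{Introduction}

In \cite{vey}, Veysseire carries the coarse Ricci curvature of Ollivier \cite{oll} over to continuous time.
The curvatures $\kappa(x,y)\leq\bar\kappa(x,y)$ (see Definition \ref{curv}) are the lower and upper rates at which the $W_1$ distance between the laws of the process started from $x$ and from $y$ decreases at time $0$, and he shows that a positive lower bound on them gives exponential contraction.
An older route to contraction and to the spectral gap, followed by Chen and Wang \cite{cw}, is to construct a Markov process $(X_t,Y_t)$ whose components are two copies of the given process which approach each other.
Such a Markovian coupling carries more information than a bound on $W_1$, since it can be stopped, restarted, and weighted along its path.

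In discrete time the two points of view are equivalent, because of the following measurable selection result (see Corollary 5.22 of \cite{vil}).

\begin{thm}\label{disc}
Let $P$ be a Markov kernel on a Polish space $(E,d)$ with $W_1(P_x,P_y)<\infty$ for all $x,y$.
There is a Markov kernel $R$ on $E^2$ such that $R_{(x,y)}$ is a coupling of $P_x$ and $P_y$ and $\int d\,\der R_{(x,y)}=W_1(P_x,P_y)$ for all $x,y$.
\end{thm}

In continuous time there is no first step to optimize, and optimal couplings taken at different times need not form a semigroup.
The usual substitute is to write down a coupling operator and solve its martingale problem.
This requires a formula for the generator, and the operator obtained is degenerate and often discontinuous.
We prove that the equivalence holds nevertheless for all Hunt processes, that is, quasi-left-continuous strong Markov processes.
All our processes have infinite lifetime, and a Markovian coupling is required to be a time-homogeneous Hunt process itself (Definitions \ref{hunt} and \ref{mcpl}).

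\begin{thm}\label{ric}
Consider a Hunt process on a Polish space $(E,d)$, and let $k:E^2\to(-\infty,+\infty]$ be lower semicontinuous and bounded below.
The following are equivalent.
\begin{itemize}
\item[(i)] $\bar\kappa(x,y)\geq k(x,y)$ for all $x\neq y$.
\item[(ii)] $\kappa(x,y)\geq k(x,y)$ for all $x\neq y$.
\item[(iii)] There is a Markovian coupling of the process with itself such that, from every starting point,
$$d(X_t,Y_t)\exp\left(\int_0^tk(X_s,Y_s)\der s\right)$$
is a supermartingale (with the convention $0\cdot\infty=0$).
\end{itemize}
\end{thm}

The same method gives a version of Strassen's theorem for Markov processes in continuous time.

\begin{thm}\label{ord}
Consider two Hunt processes on Polish spaces $E$ and $\tilde E$, with transition kernels $P^t_x$ and $\tilde P^t_y$, and a closed set $F\subset E\times\tilde E$.
Let $\delta_t(x,y)$ be the smallest mass that a coupling of $P^t_x$ and $\tilde P^t_y$ can give to the complement of $F$.
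The following are equivalent.
\begin{itemize}
\item[(i)] $\varliminf_{t\to0}\delta_t(x,y)/t=0$ for all $(x,y)\in F$.
\item[(ii)] $\delta_t(x,y)=0$ for all $t>0$ and $(x,y)\in F$.
\item[(iii)] There is a Markovian coupling which, started in $F$, almost surely never leaves $F$.
\end{itemize}
\end{thm}

When $F=\{x\preceq y\}$ is a closed partial order, (ii) means that $P^tf(x)\leq\tilde P^tf(y)$ whenever $x\preceq y$ and $f$ is bounded, Borel and increasing (Theorem 1 of \cite{kko}).
So, for Hunt processes, Theorem \ref{ord} answers the question whether stochastically comparable processes have an order-preserving Markovian coupling.
See Chapter 2 of \cite{chenb} for the background on this question and on optimal couplings.

The results of this kind that we know of concern particular classes of processes, or do not assert that the pair is Markov.
Optimal Markovian couplings were introduced by Chen \cite{chen}.
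Their existence is due to Zhang \cite{zha} for jump processes, and to Kang and Lim \cite{kl} for L\'evy processes with quadratic cost.
For diffusions on manifolds, a coupling governed by the variable curvature is constructed up to the cut locus in \cite{veys}.
On $\mathrm{RCD}$ spaces, Sturm \cite{stu} and Braun, Habermann and Sturm \cite{bhs} construct pairs of Brownian motions which contract pathwise, and Corollary \ref{path} shows that the pair can be taken strong Markov.
For orders, ordered versions of the paths are constructed in \cite{kko}, and Markovian couplings are known for countable chains \cite{lms} and for monotone Feller processes on the line \cite{bf}.

Both theorems follow from Theorem \ref{main}, whose proof has three steps.
The first is a version with source terms of the transfinite iteration of \cite{vey}.
It turns the pointwise hypothesis into an estimate at a fixed time, with an error that depends only on the two marginal processes.
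The second is a limit of discrete couplings, as in \cite{stu,bhs}.
In place of the Feller property we use the fact, familiar in optimal transport \cite{kel,las}, that Borel functions of one coordinate behave like continuous functions once the marginals are fixed.
The third is Krylov's Markov selection \cite{kry} (see also Chapter 12 of \cite{sv}), which we carry out for discontinuous constraints and for the right-continuous filtration.

\section{Markovian couplings and curvature: definitions and examples}

A Polish space is here a complete separable metric space.
We write $D(E)$ for the Skorokhod space of right-continuous paths with left limits in $E$, and $(\F_t)$ for the right-continuous filtration generated by the coordinate process.

\begin{defi}\label{hunt}
A \emph{Hunt process} on $E$ is a family $(\Pb_x)_{x\in E}$ of probability measures on $D(E)$, Borel in $x$, such that under $\Pb_x$:
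\begin{itemize}
\item $X_0=x$ almost surely;
\item for each bounded stopping time $\tau$, the law of $X_{\tau+\cdot}$ given $\F_\tau$ is $\Pb_{X_\tau}$;
\item if stopping times $\tau_n$ increase to a bounded $\tau$, then $X_{\tau_n}\to X_\tau$ almost surely (quasi-left-continuity).
\end{itemize}
The law of $X_t$ under $\Pb_x$ is denoted by $P^t_x$.
\end{defi}

This covers conservative Feller processes on locally compact spaces, strong Markov processes with continuous paths, and non-explosive jump processes.
No continuity in $x$ is required.
When there is a second process $Y$, we denote its state space, laws and kernels by $\tilde E$, $\tilde\Pb_y$ and $\tilde P^t_y$, and we write $z=(x,y)$ and $Z_t=(X_t,Y_t)$.

\begin{defi}\label{mcpl}
A \emph{Markovian coupling} of two Hunt processes is a Hunt process $(\Qb_z)$ on $E\times\tilde E$ such that, under $\Qb_{(x,y)}$, $X$ has law $\Pb_x$ and $Y$ has law $\tilde\Pb_y$.
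We write $\Mn_z$ for the expectation under $\Qb_z$.
\end{defi}

For a lower semicontinuous $u\geq0$, let $T_u(\mu,\nu)$ be the infimum of $\int u\,\der\xi$ over the couplings $\xi$ of $\mu$ and $\nu$.
This infimum is attained, and $W_1=T_d$.

\begin{defi}\label{curv}
For $u:E\times\tilde E\to[0,\infty)$ lower semicontinuous, we set
$$Hu(x,y)=\varliminf_{t\to0}\frac{T_u(P^t_x,\tilde P^t_y)-u(x,y)}{t}.$$
For a single process and $x\neq y$, the coarse Ricci curvatures $\kappa(x,y)$ and $\bar\kappa(x,y)$ of \cite{vey} are the lower and upper limits, as $t\to0$, of
$$\frac1t\left(1-\frac{W_1(P^t_x,P^t_y)}{d(x,y)}\right).$$
Thus $Hd=-\bar\kappa\,d$ off the diagonal, and $Hd=0$ on it.
\end{defi}

The operator $H$ involves only static transport problems.
A bound on $Hu(z)$ concerns one sequence of small times, which may depend on $z$ in any way.

\begin{defi}
A function $g$ on a product of two Polish spaces is \emph{r-lsc} if every set $\{g>c\}$ is a countable union of Borel rectangles $A\times B$.
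\end{defi}

Lower semicontinuous functions are r-lsc, and so are Borel functions of one coordinate and products of nonnegative r-lsc functions.
A nonnegative r-lsc function is the increasing limit of \emph{step functions}, that is, of finite maxima of functions $c\one_{A\times B}$ with $c\geq0$.

The next examples show the role of the hypotheses in Theorem \ref{ric}.

\begin{xpl}
Let $X$ be a Brownian motion on $\Rl$ when started from $x\neq0$, and be constant when started from $0$.
This is a Markov process with continuous paths, but it is not strong Markov.
We have $W_1(P^t_0,P^t_y)=\Mn|y+B_t|=|y|+o(t)$ for $y\neq0$, and $\kappa=0$ at every pair.
Yet $W_1(P^t_0,P^t_y)>|y|$ for $t>0$.
So Theorem 9 of \cite{vey} has to be read with the Markov property at stopping times, which its proof uses.

The deterministic process $X_t=x+t+\one_{\{x<0\leq x+t\}}$ is strong Markov but not quasi-left-continuous.
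It also has $\kappa=0$ at every pair, and it increases the distance between $-\frac14$ and $0$.
\end{xpl}

\begin{xpl}\label{noopt}
The semicontinuity of $k$ cannot simply be dropped, even for Brownian motion on $\Rl$.
Let $r_0=\frac72$, and let $I\subset(3,4)$ be an open set which accumulates at $r_0$ from both sides and has Lebesgue density $0$ there.
For small $\varepsilon>0$ there is a function $\psi$ with Lipschitz derivative, supported in $[2,5]$, with $0\leq\psi\leq1$ and $|\psi'|\leq1$, such that $\psi''=\varepsilon$ on $I$ and $\psi''=-\varepsilon$ almost everywhere on $(3,4)\setminus I$.
Put
$$\varphi(r)=\min(r,1)+\psi(r),\qquad d(x,y)=\varphi(|x-y|).$$
This is a distance, since $\varphi$ is $1$-Lipschitz, equals $r$ on $[0,1]$ and takes values in $[1,2]$ beyond.
Synchronous coupling gives $\kappa\geq0$.
As $\Mn\varphi(|r_0+2B_t|)=\varphi(r_0)-2\varepsilon t+o(t)$, reflection gives $\kappa\geq k$, where $k=\frac{2\varepsilon}{\varphi(r_0)}\one_{\{y-x=r_0\}}$.

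Take a Markovian coupling for which $d(X_t,Y_t)$ is a supermartingale, started with $y-x=r_0$.
Then $R=Y-X$ is a continuous martingale.
By It\^o's formula, until $R$ leaves $(3,4)$, the measure $\der\langle R\rangle_t$ does not charge the times when $R_t\in I$.
By It\^o's formula again, $\chi(R_t)$ stays equal to $0$ until then, for every smooth $\chi$ with compact support in $I$.
So $R$ cannot enter $I$, and $R\equiv r_0$.
Hence (iii) fails for this upper semicontinuous $k$.
\end{xpl}

\begin{xpl}\label{nofel}
The coupling cannot always be taken Feller, even for a Feller process on a compact space.
Let $A=\{o\}\sqcup[-1,1]$, with $d(o,\theta)=\sqrt2$ and $d(\theta,\theta')=\sqrt2|\theta-\theta'|$.
Let $B$ be the closed Euclidean disc of radius $2$, put at distance $4$ from every point of $A$.
The points of $B$ are absorbing.
At rate $1$ and with a uniform sign, $o$ jumps to $\pm(1,0)$ and $\theta$ jumps to $\pm v(\theta)$, where $v(\theta)=(\theta,\sqrt{2-(1-|\theta|)^2})$.
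Simultaneous jumps show that $\kappa\geq0$.
A coupling of $P^t_o$ and $P^t_\theta$ with mean distance at most $\sqrt2$ must pair $(1,0)$ with $v(\theta)$ if $\theta>0$, and with $-v(\theta)$ if $\theta<0$.
It is therefore discontinuous at $\theta=0$.
\end{xpl}

\section{Existence of Markovian couplings under a curvature bound}

If a Markovian coupling has a generator $L$, then formally $Hu\leq Lu$.
The following theorem goes the other way: an inequality satisfied by $H$ is satisfied, in integrated form, by one Markovian coupling.

\begin{thm}\label{main}
Consider two Hunt processes on Polish spaces $E$ and $\tilde E$.
Let $\lambda\geq0$, let $u:E\times\tilde E\to[0,\infty)$ be lower semicontinuous, and let $g:E\times\tilde E\to[0,\infty]$ be r-lsc.
Assume that
$$Hu\leq\lambda u-g\quad\textrm{on }E\times\tilde E.$$
Then there is a Markovian coupling such that $\Mn_z\int_0^\infty\nep^{-\lambda t}g(Z_t)\der t\leq u(z)$ for every $z$.
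If $u$ is continuous, it can be chosen so that
$$M_t=\nep^{-\lambda t}u(Z_t)+\int_0^t\nep^{-\lambda s}g(Z_s)\der s$$
is a supermartingale from every starting point.
\end{thm}

\begin{rmk}\label{mult}
Suppose that $u$ is continuous and $g=(k+\lambda)u$, with $k\geq-\lambda$ bounded and Borel.
Put $N_t=u(Z_t)\exp\int_0^tk(Z_s)\der s$ and $A_t=\int_0^t(k(Z_s)+\lambda)\der s$.
If one of $M$ and $N$ is a semimartingale, so is the other, and $\der N_t=\nep^{A_t}\der M_t$.
Both are nonnegative, so $M$ is a supermartingale if and only if $N$ is.
When $u$ is bounded, the same holds for submartingales.
\end{rmk}

We first derive the theorems of the introduction.

\noindent\textbf{Proof of Theorem \ref{ric}: }
Choose $\lambda\geq0$ with $k\geq-\lambda$, and put $k_n=\min(k,n)$.
Clearly (ii) implies (i).
If (i) holds, Theorem \ref{main} applies to $u=d$ and $g=(k+\lambda)d$.
The process $M$ remains a supermartingale when $k$ is replaced by $k_n$.
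Remark \ref{mult} gives (iii) for $k_n$, and monotone convergence gives it for $k$.

Assume (iii), fix $x\neq y$, and put $A_t=\int_0^t(k_n(Z_s)+\lambda)\der s$.
Then $\Mn_z[d(Z_t)(1+A_t)]\leq\nep^{\lambda t}d(z)$.
Right-continuity, lower semicontinuity and Fatou's lemma give $\varliminf\frac1t\Mn_z[d(Z_t)A_t]\geq(k_n(z)+\lambda)d(z)$.
Since $n$ is arbitrary,
\begin{equation}\label{rate}
\varliminf_{t\to0}\frac1t\left(1-\frac{\Mn_z\,d(Z_t)}{d(z)}\right)\geq k(z).
\end{equation}
As $W_1(P^t_x,P^t_y)\leq\Mn_z\,d(Z_t)$, this proves (ii).$\square$

\noindent\textbf{Proof of Theorem \ref{ord}: }
Clearly (iii) implies (ii), and (ii) implies (i).
Assume (i), let $u=g$ be the indicator function of the complement of $F$, and take $\lambda=1$.
We have $Hu\leq0$ on $F$ by (i), and outside $F$ because $u\leq1$.
Started in $F$, the coupling of Theorem \ref{main} is in $F$ at almost every time.
Its paths are right-continuous and $F$ is closed, so it is in $F$ at every time.$\square$

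Corollary 11 of \cite{vey} says that $\kappa$ and $\bar\kappa$ have the same infimum.
By Theorem \ref{ric}, when this infimum is finite they have the same lower semicontinuous envelope.
We also get optimal couplings, in the sense that no coupling does better to first order in $t$.

\begin{cor}\label{opt}
Consider a Hunt process with $\bar\kappa$ bounded below.
There is a Markovian coupling such that
$$\lim_{t\to0}\frac1t\left(1-\frac{\Mn_z\,d(Z_t)}{d(z)}\right)=\kappa(z)=\bar\kappa(z)$$
at every point $z$ off the diagonal where $\bar\kappa$ is lower semicontinuous.

If $d$ is bounded, and $\kappa$ is bounded and lower semicontinuous off the diagonal, then $d(Z_t)\exp\int_0^t\kappa(Z_s)\der s$ is a submartingale for every Markovian coupling, and a martingale for one of them.
Here $\kappa$ is given a constant value, at most $\inf\kappa$, on the diagonal.
\end{cor}

\noindent\textbf{Proof of the Corollary: }
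Extend $\bar\kappa$ to the diagonal by a finite lower bound, and apply Theorem \ref{ric} to its lower semicontinuous envelope $k$.
The first claim follows from (\ref{rate}) and $W_1(P^t_x,P^t_y)\leq\Mn_z\,d(Z_t)$.

For the second, take any Markovian coupling.
We apply Lemma \ref{stat} below to the Hunt process $Z$ and the process on a one-point space, with $u=\sup d-d$, $a=\kappa d$, $b=0$ and $\lambda=0$.
It gives $d(z)\leq\Mn_z[d(Z_t)+\int_0^t(\kappa d)(Z_s)\der s]$.
The Markov property and Remark \ref{mult} give the submartingale property.
For the coupling of Theorem \ref{ric} with $k=\kappa$, the process is also a supermartingale.$\square$

A Markovian coupling which is optimal at every pair need not exist.
In Example \ref{noopt}, it would make $d(Z_t)$ a supermartingale until the two processes meet, by Lemma \ref{stat} applied to the stopped pair.
It would then keep $Y-X$ equal to $r_0$, where $\kappa>0$.

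Allowing r-lsc functions in Theorem \ref{main} lets us disregard exceptional points.

\begin{cor}
Consider a Hunt process with $\bar\kappa$ bounded below, and a Borel set $N$ in which it spends zero time almost surely, from every starting point.
If $\bar\kappa(x,y)\geq K$ for all distinct $x,y$ outside $N$, then $\kappa(x,y)\geq K$ for all $x\neq y$.
\end{cor}

\noindent\textbf{Proof of the Corollary: }
For $\lambda$ large, apply Theorem \ref{main} to $u=d$ and $g=(K+\lambda)d\,\one_{N^c\times N^c}$.
Removing the indicator function does not change $M$.
By Remark \ref{mult}, (iii) of Theorem \ref{ric} holds with $k=K$.$\square$

Our couplings need not be Feller (Example \ref{nofel}).
Since the theorems do not assume this property, they can still be applied again to the couplings they produce.

\begin{cor}
Let $(X,Y)$ and $(Y,W)$ be Markovian couplings which share the Hunt process $Y$.
There is a Hunt process $(X,Y,W)$ in which both pairs have the given laws, from every starting point.
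\end{cor}

\noindent\textbf{Proof of the Corollary: }
Apply Theorem \ref{ord} to the two pairs and to the closed set $F$ where the two $y$-coordinates agree.
Condition (ii) is the usual gluing lemma.
Then restrict the coupling to $F$.$\square$

By induction, one can couple finitely many processes indexed by a tree, with a prescribed Markovian coupling along each edge.
Our last corollary is proved at the end of the paper.

\begin{cor}\label{path}
Consider a Hunt process on $(E,d)$, and let $k$ be lower semicontinuous and bounded below on $E^2$.
Assume that $H(d^p)\leq-pk\,d^p$ for every integer $p\geq2$.
Then there is a Markovian coupling such that, from every starting point, almost surely
$$d(X_t,Y_t)\leq d(X_s,Y_s)\exp\left(-\int_s^tk(X_r,Y_r)\der r\right)\quad\textrm{for all }s\leq t.$$
\end{cor}

\begin{xpl}
On an $\mathrm{RCD}(K,\infty)$ space whose measure has full support, the heat flow is the semigroup of a conservative strong Feller process with continuous paths, which is a Hunt process.
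The hypothesis of Corollary \ref{path} holds with $k=K$.
More generally, it holds when $k$ is the lower semicontinuous average along geodesics of a variable lower Ricci bound (see Theorem 1.1, Remark 1.8 and Section 2 of the first arXiv version of \cite{bhs}).
So these spaces carry a strong Markov analogue of the coupling by parallel transport.
\end{xpl}

To prove Theorem \ref{main}, we begin with an estimate at a fixed time.
Its proof follows the idea of Theorem 9 of \cite{vey}, including the construction of one chain on two probability spaces.

\begin{lem}\label{stat}
Consider two Hunt processes, a number $\lambda\geq0$, a finite lower semicontinuous $u\geq0$, and bounded Borel functions $a$ on $E$ and $b$ on $\tilde E$.
If $Hu(x,y)\leq\lambda u(x,y)+a(x)+b(y)$ everywhere, then for all $T>0$ and all $(x,y)$,
$$\nep^{-\lambda T}\,T_u(P^T_x,\tilde P^T_y)\leq u(x,y)+\int_0^T\nep^{-\lambda r}\left(P^ra(x)+\tilde P^rb(y)\right)\der r.$$
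\end{lem}

\noindent\textbf{Proof: }
Fix $z_0=(x_0,y_0)$, $T$ and $\varepsilon>0$.
By the Vitali--Carath\'eodory theorem, we can replace $a$ and $b$ by larger bounded lower semicontinuous functions, changing the right-hand side at $z_0$ as little as we like.
Then $\varliminf_{r\to0}P^ra(x)\geq a(x)$ for all $x$, and likewise for $b$.
So for every $(s,z)$ with $0\leq s<T$, there are $\eta\in(0,T-s]$ and a coupling $\xi$ of $P^\eta_x$ and $\tilde P^\eta_y$ such that
\begin{equation}\label{step}
\nep^{-\lambda\eta}\int u\,\der\xi\leq u(z)+\int_0^\eta\nep^{-\lambda r}\left(P^ra(x)+\tilde P^rb(y)\right)\der r+\varepsilon\eta.
\end{equation}
For $s=T$ we take $\eta=0$ and $\xi=\delta_z$.
The admissible $(s,z,\eta,\xi)$ form a Borel set.
By the Jankov--von Neumann theorem (18.1 in \cite{kec}), $(\eta,\xi)$ can be chosen as a universally measurable function of $(s,z)$.
By disintegration, there is also a Borel map $\Psi$ such that $(x',\Psi(\xi,x',V))$ has law $\xi$ whenever $x'$ follows the first marginal of $\xi$ and $V$ is an independent uniform variable on $[0,1]$.

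We define random variables $\zeta_\alpha=(S_\alpha,x_\alpha,y_\alpha)$, indexed by the countable ordinals, on two probability spaces.
The first space carries a path $X$ of law $\Pb_{x_0}$ and independent uniform variables $V_\alpha$.
Put $\zeta_0=(0,x_0,y_0)$.
Given $\zeta_\alpha$, replace our choice of $(\eta,\xi)$ by a Borel one, with $0\leq\eta\leq T-s$, which agrees with it almost everywhere for the law of $\zeta_\alpha$, and put
$$S_{\alpha+1}=S_\alpha+\eta(\zeta_\alpha),\qquad x_{\alpha+1}=X_{S_{\alpha+1}},\qquad y_{\alpha+1}=\Psi(\xi(\zeta_\alpha),x_{\alpha+1},V_\alpha).$$
For a limit ordinal $\alpha$, fix a sequence $\alpha_n$ increasing to $\alpha$, and put
$$S_\alpha=\lim S_{\alpha_n},\qquad x_\alpha=X_{S_\alpha},\qquad y_\alpha=\lim y_{\alpha_n},$$
with $y_\alpha=y_0$ if the last limit does not exist.
Thus $\zeta_\alpha$ is a Borel function of $X$ and $(V_\beta)_{\beta<\alpha}$.
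For fixed values of the $V_\beta$, $S_\alpha$ is a stopping time and $\zeta_\alpha$ is $\F_{S_\alpha}$-measurable.
The second space, with expectation $\tilde\Mn$, carries a path $Y$ of law $\tilde\Pb_{y_0}$.
There we make the same construction with the roles of the coordinates exchanged.

We claim that $(\zeta_\beta)_{\beta\leq\alpha}$ has the same law on both spaces, and that
\begin{multline}\label{ind}
\Mn\left[\nep^{-\lambda S_\alpha}u(x_\alpha,y_\alpha)\right]\leq u(z_0)+\Mn\int_0^{S_\alpha}\nep^{-\lambda r}a(X_r)\der r\\
+\tilde\Mn\int_0^{S_\alpha}\nep^{-\lambda r}b(Y_r)\der r+\varepsilon\Mn S_\alpha.
\end{multline}
Suppose this is true for $\alpha$.
By the strong Markov property, on both spaces the law of $(x_{\alpha+1},y_{\alpha+1})$ given $(\zeta_\beta)_{\beta\leq\alpha}$ is $\xi(\zeta_\alpha)$, so the laws still agree.
Multiply (\ref{step}) at $\zeta_\alpha$ by $\nep^{-\lambda S_\alpha}$ and take expectations.
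Using the strong Markov property on the first space for the term in $a$, and on the second for the term in $b$, we get (\ref{ind}) for $\alpha+1$.

Now let $\alpha$ be a limit ordinal, and suppose the claim is true below $\alpha$.
By quasi-left-continuity, $x_{\alpha_n}\to X_{S_\alpha}$ almost surely on the first space, and $y_{\alpha_n}\to Y_{S_\alpha}$ almost surely on the second.
The sequence $(\zeta_{\alpha_n})$ has the same law on both, so $\zeta_{\alpha_n}\to\zeta_\alpha$ almost surely on both.
The laws therefore still agree, and (\ref{ind}) passes to the limit by lower semicontinuity and Fatou's lemma.

The numbers $\Mn S_\alpha$ increase with $\alpha$, and $\Mn S_{\alpha+1}>\Mn S_\alpha$ unless $S_\alpha=T$ almost surely.
There cannot be uncountably many strict increases, so $S_\alpha=T$ almost surely for some countable $\alpha$.
Then $(x_\alpha,y_\alpha)$ is a coupling of $P^T_{x_0}$ and $\tilde P^T_{y_0}$, and (\ref{ind}) gives the result up to $\varepsilon T$.$\square$

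We now work on the Polish space $\Omega=D(E)\times D(\tilde E)$, with the right-continuous filtration $(\Gc_t)$ generated by $Z$.
Laws on $\Omega$ carry the weak topology.
Let $\Pi(z)$ be the compact set of couplings of $\Pb_x$ and $\tilde\Pb_y$.

If $f$ and $\tilde f$ are bounded Borel functions of a path, then $\Qb\mapsto\Mn_\Qb[f(X)\tilde f(Y)]$ is continuous on $\Pi(z)$.
Indeed, we can approximate $f$ in $L^1(\Pb_x)$ and $\tilde f$ in $L^1(\tilde\Pb_y)$ by continuous functions with the same bounds, and the error is uniform on $\Pi(z)$.
Step functions are linear combinations of such products.
So
\begin{equation}\label{lsc}
\Qb\mapsto\Mn_\Qb[G]\textrm{ is lower semicontinuous on }\Pi(z)\textrm{ if }G\geq0\textrm{ is r-lsc on }\Omega.
\end{equation}

Call a family $\Cc(z)$ of sets of laws \emph{measurable} if these sets are compact and $\{(z,\Qb):\Qb\in\Cc(z)\}$ is Borel.
The family $\Pi(z)$ is measurable.
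The Arsenin--Kunugui theorem (18.18 in \cite{kec}) says that a Borel set with compact sections, in a product of Polish spaces, has a Borel projection and a Borel selection over it.
We will use the following consequence.
\begin{itemize}
\item[(S)] Let $\Cc(z)$ be a measurable family of nonempty sets.
Let $\Lambda\geq0$ be a Borel function of the law, lower semicontinuous on each $\Cc(z)$.
Then $z\mapsto\min_{\Cc(z)}\Lambda$ is Borel, and the sets of minimizers form a measurable family with a Borel selection.
\end{itemize}
For the first assertion, project the sets $\{(z,\Qb):\Qb\in\Cc(z),\Lambda(\Qb)\leq c\}$.
The second then follows.

\begin{defi}
A \emph{constraint} is a triple $(\rho,v,\ell)$, where $\rho\geq0$, and $v$ and $\ell$ are nonnegative Borel functions on $E\times\tilde E$ with $v$ finite.
A law $\Qb$ with a deterministic starting point \emph{satisfies} it if $t\mapsto v(Z_t)$ is almost surely right-continuous and
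$$M_t=\nep^{-\rho t}v(Z_t)+\int_0^t\nep^{-\rho r}\ell(Z_r)\der r$$
is a $(\Gc_t)$-supermartingale.
A constraint is \emph{regular} if $v$ is continuous and $\ell$ is r-lsc.
\end{defi}

Fix a countable measure-determining family of continuous functions $f:E\to[0,1]$, stable under $f\mapsto1-f$, and let $U^nf=\int_0^\infty\nep^{-nt}P^tf\der t$.
The \emph{marginal constraints} are the triples $(n,U^nf(x),f(x))$ for integers $n\geq1$, together with their analogues for $Y$.
Their right-continuity condition holds under every $\Qb\in\Pi(z)$.
Indeed, under $\Pb_x$ the process $M$ is optional, and by the strong Markov property it agrees at each bounded stopping time with the right-continuous martingale closed by $\int_0^\infty\nep^{-nr}f(X_r)\der r$.
The two are then indistinguishable, by the optional section theorem.

Let $\Delta$ be a countable dense subset of $[0,\infty)$ containing $0$.
Given the right-continuity condition, $\Qb$ satisfies $(\rho,v,\ell)$ if and only if
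\begin{multline}\label{test}
\Mn_\Qb\left[\frac{G}{1+v(Z_s)}\left(\nep^{-\rho(t-s)}v(Z_t)+\int_s^t\nep^{-\rho(r-s)}\ell(Z_r)\der r\right)\right]\\
\leq\Mn_\Qb\left[\frac{G\,v(Z_s)}{1+v(Z_s)}\right]
\end{multline}
for all $s<t$ in $\Delta$, and all bounded continuous $G\geq0$ depending on finitely many $Z_r$ with $r\in\Delta\cap[0,s]$.
Countably many $G$ are enough.
Indeed, (\ref{test}) says that $M$ is a supermartingale along $\Delta$ for the natural filtration, and for a nonnegative right-continuous process this extends to all times and to $(\Gc_t)$.

For marginal and regular constraints, the left-hand side of (\ref{test}) is lower semicontinuous on $\Pi(z)$, by (\ref{lsc}) and Fatou's lemma in $r$.
The right-hand side is continuous on $\Pi(z)$, because its integrand is bounded and both it and its opposite are r-lsc.

Fix a countable, possibly empty, list of regular constraints.
Let $\Cc(z)$ be the set of laws starting from $z$ which satisfy these and the marginal constraints.

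\begin{lem}\label{stab}
The family $\Cc(z)$ is measurable, and $\Cc(z)\subset\Pi(z)$.
Under $\Qb\in\Cc(z)$, both $X$ and $Y$ are Markov with respect to $(\Gc_t)$.
Moreover, for $\Qb\in\Cc(z)$ and each bounded $(\Gc_t)$-stopping time $\tau$:
\begin{itemize}
\item[(A)] the conditional law $\Qb^\tau$ of $Z_{\tau+\cdot}$ given $\Gc_\tau$ belongs almost surely to $\Cc(Z_\tau)$;
\item[(B)] if $z'\mapsto\Rb_{z'}\in\Cc(z')$ is Borel, the law $\Qb\otimes_\tau\Rb$, obtained by following $\Qb$ until $\tau$ and then $\Rb_{Z_\tau}$, belongs to $\Cc(z)$.
\end{itemize}
\end{lem}

\noindent\textbf{Proof: }
The processes $M$ attached to $f$ and $1-f$ add up to $1/n$, so under $\Qb\in\Cc(z)$ they are bounded martingales.
Hence, for $A\in\Gc_t$, the right-continuous functions $r\mapsto\Mn_\Qb[\one_Af(X_{t+r})]$ and $r\mapsto\Mn_\Qb[\one_AP^rf(X_t)]$ have the same Laplace transform at all positive integers, and are equal.
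So $X$ is Markov with respect to $(\Gc_t)$ and has law $\Pb_x$.
The same goes for $Y$.
Thus $\Cc(z)$ is the subset of $\Pi(z)$ defined by countably many inequalities (\ref{test}).
These are Borel conditions, and they are closed in $\Pi(z)$, so the family is measurable.

The set of paths along which $v(Z_t)$ is right-continuous is coanalytic, hence universally measurable.
It is stable under shifts and concatenations, so the right-continuity conditions pass to $\Qb^\tau$ and to $\Qb\otimes_\tau\Rb$.
Optional sampling between $\tau+s$ and $\tau+t$ shows that each inequality (\ref{test}) holds almost surely for $\Qb^\tau$.
There are countably many of them, which proves (A).

For (B), let $Z$ have law $\Qb$.
Given $Z$, let $Z'$ have law $\Rb_{Z_\tau}$, and let $\hat Z$ be the concatenation at $\tau=\tau(Z)$.
For each constraint,
$$M_t(\hat Z)=M_{t\wedge\tau}(Z)+\nep^{-\rho\tau}\left(M_{(t-\tau)^+}(Z')-M_0(Z')\right),$$
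and all terms are integrable.
Let $s<t$, and let $G\geq0$ be a bounded Borel function of the path up to time $s$.
Given $Z$, the variable $G(\hat Z)$ depends on $Z'$ only up to time $(s-\tau)^+$.
So its product with the increment of the second term from $s$ to $t$ has nonpositive mean.
The increment of the first term vanishes outside $\{\tau>s\}$, and on this event $G(\hat Z)=G(Z)$.
Its contribution is nonpositive because $M_{t\wedge\tau}(Z)$ is a supermartingale.
Thus $M(\hat Z)$ is a supermartingale for the natural filtration of $\hat Z$, which gives (\ref{test}).$\square$

\begin{lem}\label{sel}
Suppose that all the sets $\Cc(z)$ are nonempty.
Let $\lambda\geq0$, let $g\geq0$ be r-lsc, and suppose that $\Lambda_0(\Qb)=\Mn_\Qb\int_0^\infty\nep^{-\lambda t}g(Z_t)\der t$ has a finite infimum on each $\Cc(z)$.
Then there is a Markovian coupling $(\Qb_z)$ such that $\Qb_z$ belongs to $\Cc(z)$ and minimizes $\Lambda_0$ there, for every $z$.
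\end{lem}

\noindent\textbf{Proof: }
Consider any measurable family of nonempty sets $\Cc'(z)\subset\Pi(z)$ with properties (A) and (B).
Let $\Lambda(\Qb)=\Mn_\Qb\int_0^\infty\nep^{-\rho t}\phi(Z_t)\der t$, with $\phi\geq0$ r-lsc.
By (\ref{lsc}) and Fatou's lemma, $\Lambda$ is lower semicontinuous on $\Cc'(z)$.
Assume that its minimum $m(z)$ is finite for all $z$.
By (S), the sets $\Cc''(z)$ of minimizers form a measurable family with a Borel selection.
For any such selection $\Rb$, any $\Qb\in\Cc''(z)$ and any bounded stopping time $\tau$, properties (B) and (A) give
\begin{align*}
m(z)&\leq\Lambda(\Qb\otimes_\tau\Rb)=\Mn_\Qb\left[\int_0^\tau\nep^{-\rho t}\phi(Z_t)\der t+\nep^{-\rho\tau}m(Z_\tau)\right]\\
&\leq\Mn_\Qb\left[\int_0^\tau\nep^{-\rho t}\phi(Z_t)\der t+\nep^{-\rho\tau}\Lambda(\Qb^\tau)\right]=m(z).
\end{align*}
Both inequalities are therefore equalities, which means that $\Cc''$ also has properties (B) and (A).

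Start from $\Cc$ and minimize $\Lambda_0$.
Then minimize, one after another, the functionals for which $\rho$ is a positive integer and $\phi$ runs over a countable measure-determining family of bounded continuous nonnegative functions.
The intersection $\Cc_\infty(z)$ of the resulting decreasing sequence of compact sets is nonempty.
This family is measurable and has property (A).
By uniqueness of Laplace transforms and right-continuity, all the laws in $\Cc_\infty(z)$ give $Z_t$ the same distribution $R^t_z$.

Let $(\Qb_z)$ be a Borel selection of $\Cc_\infty$.
By (A), under $\Qb_z$ the law of $Z_{\tau+t}$ given $\Gc_\tau$ is $R^t_{Z_\tau}$, for every bounded stopping time $\tau$.
Applying this at successive times $\tau+t_1<\tau+t_2<\cdots$ gives the strong Markov property.

It remains to check quasi-left-continuity for $(\Gc_t)$.
Let $\sigma$ be the time of the $j$-th jump of $X$ of size larger than $1/i$.
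It is totally inaccessible in the filtration of $X$, so $\one_{\{\sigma\leq t\}}-A_t$ is a martingale in that filtration for some continuous increasing process $A$.
Since $X$ is Markov with respect to $(\Gc_t)$, this is also a $(\Gc_t)$-martingale.
If $(\Gc_t)$-stopping times $\tau_n$ increase to a bounded $\tau$, we get
$$\Qb_z(\tau_n<\sigma\leq\tau)=\Mn_z[A_\tau-A_{\tau_n}]\to0.$$
As this holds for all $i$ and $j$, $X_{\tau_n}\to X_\tau$ almost surely.
The same argument applies to $Y$.$\square$

\noindent\textbf{Proof of Theorem \ref{main}: }
In view of Lemma \ref{sel}, we only have to find one suitable law from each starting point.

\begin{lem}\label{exi}
Under the hypotheses of Theorem \ref{main}, for each $z_0$ there is $\Qb\in\Pi(z_0)$ which satisfies the marginal constraints and has $\Lambda_0(\Qb)\leq u(z_0)$.
If $u$ is continuous, $\Qb$ also satisfies $(\lambda,u,g)$.
\end{lem}

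\noindent\textbf{Proof of the Lemma: }
Take step functions $g_m$ increasing to $g$, with $0\leq g_m\leq m$.
For each $m$ there are finite Borel partitions of $E$ and $\tilde E$ such that $g_m$ is constant on products of cells.
Let $\omega_m(x,x')$ be $0$ if $x$ and $x'$ are in the same cell, and $m$ otherwise.
Define $\tilde\omega_m$ likewise, and put $w_m(z,z')=\omega_m(x,x')+\tilde\omega_m(y,y')$.
Then
$$|g_m(z)-g_m(z')|\leq w_m(z,z').$$

For $h>0$, use (S) to choose $\Rb^h_z\in\Pi(z)$, Borel in $z$, which minimizes the mean of $u(Z_h)$.
By the gluing lemma, this minimum is $T_u(P^h_x,\tilde P^h_y)$.
For fixed $z$, Lemma \ref{stat} applies with $a=\omega_m(x,\cdot)-g_m(z)$ and $b=\tilde\omega_m(y,\cdot)$.
Combining its conclusion at $z$ with $g_m(Z_r)\leq g_m(z)+w_m(z,Z_r)$, we get, for every $m$,
\begin{equation}\label{one}
\Mn_{\Rb^h_z}\left[\nep^{-\lambda h}u(Z_h)+\int_0^h\nep^{-\lambda r}g_m(Z_r)\der r\right]\leq u(z)+2\,\Mn_{\Rb^h_z}\int_0^hw_m(z,Z_r)\der r.
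\end{equation}

For $\theta\in[0,1]$, let $\Delta_n$ consist of $0$ and the positive points of $\theta+2^{-n}\mathbb{Z}$.
Let $[r]_n$ be the last point of $\Delta_n$ in $[0,r]$, and put
$$e_{m,n}(\theta)=\Mn_\Qb\int_0^mw_m(Z_{[r]_n},Z_r)\der r.$$
Since $w_m$ is a sum of two terms involving one component each, this number does not depend on $\Qb\in\Pi(z_0)$.
If $\theta$ is uniform and $r\geq2^{-n}$, then $r-[r]_n$ is uniform on $[0,2^{-n}]$.
Continuity of translations in $L^1$, applied to $r\mapsto\one_A(X_r)$ and $r\mapsto\one_B(Y_r)$ for the cells $A$ and $B$, and dominated convergence then give $\int_0^1e_{m,n}(\theta)\der\theta\to0$ as $n\to\infty$.
By a diagonal argument, we can fix $\theta$ and a subsequence of $n$ along which $e_{m,n}(\theta)\to0$ for every $m$.

Let $\Qb^n$ be the law of the process which starts from $z_0$ and, between consecutive points $r$ and $r+h$ of $\Delta_n$, follows $\Rb^h_{Z_r}$.
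By the Markov property of the two given processes, $\Qb^n\in\Pi(z_0)$, and $\Qb^n$ satisfies (\ref{test}) for the marginal constraints when $s,t\in\Delta_n$.
Along a further subsequence, $\Qb^n$ converges to some $\Qb\in\Pi(z_0)$.
The sets $\Delta_n$ increase to a dense set $\Delta$, and the inequalities (\ref{test}) are closed.
So $\Qb$ satisfies the marginal constraints.

Take $s<t$ in $\Delta$, $m\geq t$, and $n$ large.
Summing (\ref{one}) over the intervals of $\Delta_n$ between $s$ and $t$ shows that $\Qb^n$ satisfies (\ref{test}) for $(\lambda,u,g_m)$, up to an error of at most $2\|G\|_\infty e_{m,n}(\theta)$.

Consider first $s=0$ and $G=1$.
Then $u(Z_s)=u(z_0)$ is constant, and the left-hand side is lower semicontinuous in the law.
Letting $n$, then $m$, then $t$ tend to infinity gives $\Lambda_0(\Qb)\leq u(z_0)$.
If $u$ is continuous, the constraint $(\lambda,u,g_m)$ is regular, so we can let $n$ and then $m$ tend to infinity for all $s$, $t$ and $G$.
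This gives (\ref{test}) for $(\lambda,u,g)$.$\square$

\noindent\textbf{End of the proof of Theorem \ref{main}: }
Define $\Cc(z)$ by the single regular constraint $(\lambda,u,g)$ if $u$ is continuous, and by the empty list otherwise.
By Lemma \ref{exi}, $\Cc(z)$ contains a law with $\Lambda_0\leq u(z)$.
Lemma \ref{sel} gives the required coupling.$\square$

\noindent\textbf{Proof of Corollary \ref{path}: }
Choose $\lambda\geq0$ with $k\geq-\lambda$, put $k_n=\min(k,n)$, and let $N^n_t=d(Z_t)\exp\int_0^tk_n(Z_r)\der r$.
Define $\Cc(z)$ by the regular constraints
$$\left(p\lambda,\;d^p,\;p(k_n+\lambda)d^p\right),\qquad p\geq2,\ n\geq1.$$
By Remark \ref{mult}, they say that the processes $(N^n)^p$ are supermartingales.
For a given $p$, Lemma \ref{exi} provides a law which satisfies them for all $n$, together with the marginal constraints.
By Jensen's inequality, this law also satisfies those with a smaller exponent.
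So $\Cc(z)$ is a decreasing intersection of nonempty compact sets, and is nonempty.

Lemma \ref{sel}, with $g=0$, gives a Markovian coupling for which
$$\Mn_z[(N^n_t)^p\,|\,\Gc_s]^{1/p}\leq N^n_s\qquad\textrm{for all }p,\ n\textrm{ and }s\leq t.$$
Letting $p\to\infty$ gives $N^n_t\leq N^n_s$ almost surely.
By right-continuity, this holds for all $s\leq t$ at once, and we conclude by letting $n\to\infty$.$\square$

\end{document}
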